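# Is Self-Reweighting Really Consistent in Label-Noise Learning?

Claude

*Autonomous unpublished manuscript*

## Abstract

In label-noise learning, *importance reweighting* corrects the loss without inverting the noise transition matrix. Its consistency is proved for weights built from the clean class posterior. In the Reweight method behind $T$-Revision, however, the weights come from the model being trained. We determine exactly when this feedback is stable, assuming a known matrix, noise rates below one half, a well-specified model and unlimited data. If each column of the matrix is constant off the diagonal, as for symmetric noise, then Reweight is forward correction with a different step size, and a good model stays good. For *every other matrix*, there is a softmax regression problem on which training moves from test error near zero to test error near one. No regular weighting rule that keeps the truth stationary avoids this. Under pair flipping at any positive rate, more is true. An arbitrarily small fraction of instances can make the training of a linearized model approximate any vector field that vanishes at the truth. In particular, training can fail permanently from every initialization other than the truth.

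## 1 Introduction

Learning from noisy labels has been studied since Angluin and Laird [1]. Much of the modern work models the noise by a *transition matrix* $T$, and has two parts: estimating $T$, and using it to train a classifier. Theory has concentrated on the first part, where the need for anchor points has been gradually relaxed [5, 6]. The second part is usually regarded as settled at the population level.

There are three standard ways to use $T$. *Backward* correction applies its inverse to the loss [2, 3]. *Forward* correction applies it to the prediction [3]. *Importance reweighting* multiplies the loss of each example by a ratio of clean and noisy posteriors [4]. Xia et al. [5] made the third method inverse-free by reading the clean posterior off the network being trained. They call the result Reweight, and build $T$-Revision on it.

This substitution creates a feedback loop, which the consistency argument does not cover. Bae et al. [7] note that such weights can be inaccurate. They resample with the same weights, and prove consistency when the true weights are available. Fang et al. [8] discuss a related circularity under distribution shift. Feng et al. [9] study the failure of Forward with known $T$, and attribute it to finite samples. To our knowledge, it has not been asked for which matrices the feedback itself is safe.

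In this paper, we answer that question. Reweight is stable precisely for *uniform* noise, a family of dimension $C$ among the $C(C-1)$-dimensional transition matrices on $C$ classes (Theorem 1). For a class of sparse matrices that includes pair flipping, its dynamics can be arbitrary (Theorem 2).

These results have precedents in other settings. Long and Servedio [10] showed that label noise defeats convex potential boosters, whose minimizers are wrong. Here the truth is an exact stationary point, and the fault lies in the dynamics. A closer analogue is temporal-difference learning, which can diverge with function approximation [11] and is a gradient method for reversible chains [12]. Andrade et al. [13] proved that learning in games can approximate arbitrary dynamics.

Section 2 reviews learning with known weights. Section 3 states our results for self-computed weights, Section 4 applies them to common noise models, and Section 5 concludes. The proofs are in the appendices.

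## 2 Label-Noise Learning with Known Weights

**Preliminaries.** Let $X$ be an instance, $Y\in\{1,\dots,C\}$ its clean label and $\bar Y$ its noisy label. We write $\Delta$ for the probability simplex, $e_y$ for its vertices and $\sigma$ for the softmax function. The clean posterior is $p(x)\in\Delta$. A model outputs $g(x)=\sigma(h(x))$ and predicts the largest coordinate. Its clean classification error is $R$, and the Bayes error is $R^*$.

**Transition matrix.** Let $T_{ij}=P(\bar Y=j\mid Y=i,X=x)$, independently of $x$. Put $A=T^\top$, so that the noisy posterior is $Ap$. Throughout, $T$ is known and $T_{ii}>1/2$ for all $i$. Then $\|Av\|_1\ge\gamma\|v\|_1$ with $\gamma=2\min_iT_{ii}-1$, so $A$ is invertible.

We call $T$ **uniform** if each column is constant off the diagonal. Equivalently,
$$T=\lambda I+\mathbf 1\nu^\top,\qquad \nu\ge0,\quad \lambda=1-\textstyle\sum_y\nu_y>0 .$$
Such noise either keeps the label or redraws it from a fixed distribution. Every binary matrix is uniform.

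**Consistent algorithms.** Forward minimizes the excess noisy log-loss
$$\mathcal E=\mathbb E\,\mathrm{KL}\big(Ap(X)\,\|\,Ag(X)\big).$$
By Pinsker's inequality,
$$R-R^*\le\mathbb E\|p-g\|_1\le\sqrt{2\mathcal E}/\gamma. \tag{1}$$
Gradient flow does not increase $\mathcal E$. Hence, for every $T$, Forward cannot ruin a model that starts with small $\mathcal E$.

**Importance weights.** If $(X,\bar Y)$ receives the weight $p_{\bar Y}(X)/(Ap(X))_{\bar Y}$, then the weighted noisy risk equals the clean risk [4, 5]. Reweight uses the cross-entropy loss and replaces this weight by $g_{\bar Y}(X)/(Ag(X))_{\bar Y}$.

## 3 Label-Noise Learning with Self-Computed Weights

### 3.1 Motivation

The self-weighted loss can be read in two ways. One may differentiate through the weight. But if $T$ has positive entries, the loss is at most $-g_{\bar Y}\log g_{\bar Y}/\min_{ij}T_{ij}$. It then tends to its infimum, zero, for every classifier that becomes confident, whether right or wrong.

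We therefore study the other reading, in which the weight is held fixed during each update and recomputed afterwards. This is also what resampling by the weights does [7]. If instances share no parameters, the feedback is harmless.

**Proposition 1.** *Let $p,g^0\in\Delta$ have positive entries. Let $g^{t+1}$ minimize the expected weighted cross-entropy at an instance with clean posterior $p$, using weights computed from $g^t$. Then $g^t\to p$.*

This is Gold's ratio iteration [14], and Appendix C proves convergence by a classical argument [15]. Our question is what happens when parameters are shared.

### 3.2 Self-reweighting rules

Let a rule give the noisy label $y$ a weight $w_y(g)>0$. At an instance with clean posterior $p$, the expected update of the logits is
$$U(h;p)=\sum_y(Ap)_y\,w_y(g)\,(e_y-g),\qquad g=\sigma(h).$$
A minimal requirement is that a correct prediction be stationary, that is, $U(h;\sigma(h))=0$. This holds exactly when the vector $((Ag)_yw_y(g))_y$ is proportional to $g$, so that
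$$w_y(g)=c(g)\,\frac{g_y}{(Ag)_y}.$$
We call the rule **admissible** if it has this form with $c$ smooth and positive on the closed simplex. Reweight is the case $c\equiv1$. For an admissible rule,
$$U_y(h;p)=c(g)\,g_y\Big(r_y-\sum_jg_jr_j\Big),\qquad r_y=\frac{(Ap)_y}{(Ag)_y}. \tag{2}$$

The field $U$ is linear in $p$, its coordinates sum to zero, and it is unchanged by adding a constant to all logits. Both $U$ and $D_hU$ are uniformly bounded. Indeed, $g_y/(Ag)_y\le2$, and the gradient in $h$ of its logarithm is a difference of two probability vectors.

### 3.3 Stability

A *softmax regression problem* consists of a finitely supported distribution of $X$ and a matrix $W^*$ with $p(x)=\sigma(W^*x)$. The model is $\sigma(Wx)$, and training follows
$$\dot W=\mathbb E\big[U(WX;p(X))\,X^\top\big].$$

**Theorem 1.**

*(a) Suppose $T$ is uniform. Then the Reweight update on each example is $1/\lambda$ times the Forward update. On every problem, and for all $t\ge0$,*
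$$R(W_t)-R^*\le\sqrt{2\mathcal E(W_0)}\big/\lambda .$$

*(b) Suppose $T$ is not uniform. Fix any admissible rule, any $\delta>0$ and any $\tau>1$. There are a softmax regression problem in dimension $5C$ with $\|X\|\le1$, an initialization $W_0$ and a time $t_0>0$ such that*
$$\mathcal E(W_0)\le\delta,\qquad R(W_0)\le\delta,\qquad R(W_t)\ge1-\delta\quad\text{for all }t\in[t_0,\tau t_0].$$

The proof is in Appendix A. There is no intermediate case: an arbitrarily small departure from uniformity permits total failure. By (1), Forward keeps its error at $O(\sqrt\delta)$ on the same problem from the same start.

The mechanism is a ratchet. For non-uniform $T$ the update is not a gradient, so a few rare instances can make two parameters rotate. Other rare instances act as teeth. Each half-turn advances a third parameter by one tooth, until the bulk of the data is misclassified.

The horizon in (b) is finite and the field is Lipschitz. The failure therefore persists for nearby initializations, and, with high probability, for gradient descent with small steps on a large sample.

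### 3.4 Failure from every initialization

Theorem 1(b) uses a chosen start and a prescribed duration. For many sparse matrices, both restrictions can be removed in the following model.

In a *linearized model*, an instance is a pair $(b,\Phi)\in\mathbb R^C\times\mathbb R^{C\times d}$ and the prediction is $\sigma(b+\Phi\theta)$. The clean posterior is $\sigma(b)$, so the true parameter is $\theta=0$. This is the form a network takes when its logits are linearized at the truth. Training follows
$$\dot\theta=F(\theta)=\mathbb E\big[\Phi^\top U(b+\Phi\theta;\sigma(b))\big].$$
We always have $F(0)=0$.

Say that $T$ has an **open chain** if there are distinct classes $i,j,k$ with $T_{ij}>0$, $T_{jk}>0$ and $T_{ik}=0$.

**Theorem 2.** *Suppose $T$ has an open chain, and fix any admissible rule. Let $P_0$ be a finitely supported distribution of instances, $\mathcal B\subset\mathbb R^d$ a closed ball centred at $0$, and $V$ a $C^1$ vector field on $\mathcal B$ with $V(0)=0$. For every $\delta\in(0,1)$ there is a finitely supported distribution $P_1$ such that the field of $(1-\delta)P_0+\delta P_1$ satisfies*
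$$\|F-V\|_{C^1(\mathcal B)}\le\delta .$$

The labels of the added instances are drawn from the true model and corrupted by the same $T$. Thus, up to approximation, stationarity of the truth is the only constraint on the dynamics. Attracting cycles occur for $d=2$, and hyperbolic chaotic sets for $d=3$.

**Corollary 1.** *Suppose $T$ has an open chain. For every admissible rule and every $\delta>0$, there is a one-parameter linearized problem with $R^*\le\delta$ on which every initialization $\theta_0\ne0$ gives $R(\theta_t)\ge1-\delta$ for all sufficiently large $t$.*

*The conclusion also holds, with one exceptional initialization, for gradient descent with a small constant step, almost surely on all sufficiently large samples. It survives sufficiently small changes to the noise matrix and to the matrix used in the weights.*

Both proofs are in Appendix B. By the last sentence, permanent failure also occurs for some matrices with positive entries, and adding a sufficiently small fixed slack to $T$ does not repair it.

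## 4 Benchmark Noise Models

We report no experiments. The table applies the theorems to standard noise models with positive rates below one half.

| Noise model | Uniform | Open chain | Worst case for Reweight |
|---|---|---|---|
| Binary | yes | no | same as Forward |
| Symmetric flipping | yes | no | same as Forward |
| CIFAR-10 asymmetric flips [3] | no | no | Theorem 1(b) |
| Pair flipping [16], $C\ge3$ | no | yes | Theorems 1(b) and 2 |
| Flips between adjacent ordinal classes, $C\ge3$ | no | yes | Theorems 1(b) and 2 |

**The role of symmetric noise.** All synthetic experiments in [5] use symmetric flipping. Theorem 1(a) needs only $\lambda>0$, so it covers their higher noise rates too. With the exact matrix and weights held fixed during each update, these benchmarks cannot distinguish Reweight from Forward except through the step size.

**Scope.** The negative results are worst-case statements. They use rare instances with much larger features than the rest, and we do not quantify the sample sizes or step sizes needed. In Theorem 1(b), the start is close to the truth in loss, but not in parameters. There is thus no conflict with the good benchmark results in [5, 7].

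## 5 Conclusion

We have characterized the transition matrices for which a model can safely compute its own importance weights. They are exactly those for which Reweight reduces to forward correction. For all others, every admissible rule can destroy a nearly optimal model, and an open chain permits arbitrary dynamics. Two questions remain. First, for which matrices can the failure be permanent in ordinary softmax regression? Second, which conditions on the feature distribution restore stability?

## Appendix A: Proof of Theorem 1

For part (a), we have $(Ag)_y=\lambda g_y+\nu_y$, and therefore
$$\nabla_h\log(Ag)_y=\lambda\,\frac{g_y}{(Ag)_y}\,(e_y-g).$$
This is the claimed identity of updates. It gives $\dot W=-\nabla\mathcal E/\lambda$, so $\mathcal E$ is non-increasing. Since $A(p-g)=\lambda(p-g)$, inequality (1) holds with $\lambda$ in place of $\gamma$. This proves (a).

For the rest of this appendix, $T$ is not uniform, so $C\ge3$. We first build the example in a more flexible model.

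A *unit* on $\mathbb R^d$ is a triple $(b,\Phi,p)$ with any $p\in\Delta$. Its prediction is $\sigma(b+\Phi\theta)$, its field is $\Phi^\top U(b+\Phi\theta;p)$, and its loss is $\mathrm{KL}(Ap\,\|\,A\sigma(b+\Phi\theta))$. A *system* is a finite family of units with positive masses. Its field and loss are the mass-weighted sums. Masses need not sum to one, since normalizing them only rescales time.

**Lemma 1.** *There are $b$ and $p$ for which $D_hU(b;p)$ is not symmetric.*

**Lemma 2.** *There are a class $a$, a vector $b^0$ and a constant $K$ such that, for all $s\in\mathbb R$, the vector $g=\sigma(b^0+se_a)$ and the number $f(s)=U_a(b^0+se_a;e_a)$ satisfy*
$$g_a=\frac{e^s}{1+e^s},\qquad 0<f(s)\le Ke^{-|s|},\qquad \mathrm{KL}(Ae_a\|Ag)\le\min\{K,e^{-s}\}.$$

For an affine function $\ell$, the *wall with score $\ell$* is the unit with logits $b^0+\ell(\theta)e_a$ and posterior $e_a$. Its field is $f(\ell(\theta))\nabla\ell$.

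**Lemma 3.** *Let $V(z)=(1-\|z\|^2)z+(-z_2,z_1)$. Some system on $\mathbb R^2$ has a field $G$ with $\|G(z)-V(z)\|\le1/20$ for $\|z\|\le2$.*

**Lemma 4.** *Let $\delta,M>0$. There is a system on $\mathbb R^3$, with coordinates $(s,z_1,z_2)$, whose trajectory from $(0,0,1)$ has $s(t)\ge2M$ for all large $t$. It consists of a wall of mass $1$ with score $M-s$, and other units whose total mass and total initial loss are at most $\delta$.*

**Lemma 5.** *Take a system on $\mathbb R^d$, one of its trajectories, and $H,\varepsilon>0$. There are a softmax regression problem in dimension $(d+2)C$, with unnormalized masses, and an initialization $W_0$ with the following properties.*

- *Each unit is represented by an instance of the same mass, whose clean posterior is within $\varepsilon$ of the unit's posterior.*
- *The prediction on this instance equals the unit's prediction at time $0$, and stays within $\varepsilon$ of it on $[0,H]$.*
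- *The other instances have total mass $\varepsilon$, and $W_0$ gives their clean posteriors exactly.*

To prove (b), let $\delta<1/2$ and apply Lemma 4 with $M=\log(C/\delta)$. Choose $t_0>0$ such that $s\ge2M$ from time $t_0$ on. By Lemma 2, the main wall initially predicts $a$ and has loss at most $\delta$. From time $t_0$ on, it has $g_a\le\delta/C$.

Apply Lemma 5 with $H=\tau t_0$ and a small $\varepsilon\le\delta/C$, and normalize the masses. The main instance has mass $1-O(\delta)$ and has clean label $a$ with probability $1-O(\delta)$. Hence $R(W_0)=O(\delta)$. Continuity of the loss in $p$ gives $\mathcal E(W_0)=O(\delta)$. On the rescaled interval $[t_0,\tau t_0]$, the main instance has $g_a<1/C$, so $R(W_t)\ge1-O(\delta)$.

Finally, multiplying $X$ by a constant and dividing $W^*,W_0$ by it only rescales time. We may thus take $\|X\|\le1$. Renaming $\delta$ proves Theorem 1. ∎

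### A.1 Proof of Lemma 1

Suppose $D_hU$ is always symmetric. The vectors $Ap$ span $\mathbb R^C$, so each field $w_y(g)(e_y-g)=w_y\nabla_h\log g_y$ has a symmetric Jacobian. This forces $\nabla w_y$ to be parallel to $\nabla g_y$. The level sets of $g_y$ in the open simplex are convex, so $w_y$ is a function of $g_y$ alone. The same is then true of $\log c(g)-\log(Ag)_y$.

Take distinct classes $i,j,k$. It follows that $\log(Ag)_i-\log(Ag)_j$ is a function of $g_i$ plus a function of $g_j$. Its mixed derivative in the directions $e_i-e_k$ and $e_j-e_k$ vanishes, which gives
$$\frac{(T_{ii}-T_{ki})(T_{ji}-T_{ki})}{(Ag)_i^2}=\frac{(T_{ij}-T_{kj})(T_{jj}-T_{kj})}{(Ag)_j^2}.$$
Since $A$ is invertible, $(Ag)_i/(Ag)_j$ is not constant. Both numerators must therefore vanish. As $T_{ii}>1/2>T_{ki}$, we get $T_{ji}=T_{ki}$. So $T$ is uniform, a contradiction. ∎

### A.2 Proof of Lemma 2

Since $T\ne I$, we can choose $a$ with $T_{ia}>0$ for some $i\ne a$. Since $\sum_{j\ne a}2T_{aj}<1$, there is $\pi\in\Delta$ with $\pi_a=0$ and $\pi_j>2T_{aj}$ for all $j\ne a$. Set $b^0_a=0$ and $b^0_j=\log\pi_j$. Then
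$$g=\alpha e_a+(1-\alpha)\pi,\qquad \alpha=e^s/(1+e^s).$$

For $j\ne a$ we have $(A\pi)_j\ge T_{jj}\pi_j>T_{aj}$, so $0\le r_j\le1$. Also $0<(A\pi)_a<1/2<T_{aa}$, so $1<r_a\le T_{aa}/(A\pi)_a$. By (2),
$$f(s)=c(g)\,\alpha(1-\alpha)\Big(r_a-\sum_{j\ne a}\pi_jr_j\Big),$$
which gives the bounds on $f$. The loss is $\sum_jT_{aj}\log r_j\le\log r_a$. This is bounded, and it is at most $-\log\alpha\le e^{-s}$. ∎

### A.3 Proof of Lemma 3

Let $\mathcal F$ be the uniform closure of the fields of systems on the disc $\|z\|\le2$. It is a closed convex cone.

Take a unit vector $u$ and a continuous, compactly supported $\psi\ge0$. By Riemann sums of walls, $\mathcal F$ contains
$$\int\psi(t)\,Lf\big(L(u\cdot z-t)\big)\,u\,dt .$$
As $L\to\infty$, this converges uniformly to $(\int f)\,\psi(u\cdot z)u$. Negating the scores gives the opposite field. So $\psi(u\cdot z)u\in\mathcal F$ for every continuous $\psi$. Powers of linear forms span the polynomials, so $\mathcal F$ contains the gradient of every polynomial.

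By Lemma 1, there is $\Phi\in\mathbb R^{C\times2}$ such that $J=\Phi^\top D_hU(b;p)\Phi$ is not symmetric. The unit $(b,\epsilon\Phi,p)$ with mass $\epsilon^{-2}$ contributes the field
$$\epsilon^{-1}\Phi^\top U(b;p)+Jz+O(\epsilon).$$
The constant term and the symmetric part of $Jz$ are polynomial gradients, so we may subtract them. Letting $\epsilon\to0$ gives $(J-J^\top)z\in\mathcal F$. Swapping the columns of $\Phi$ reverses its sign. Hence $(-z_2,z_1)\in\mathcal F$. Since $(1-\|z\|^2)z$ is a polynomial gradient, $V\in\mathcal F$. ∎

### A.4 Proof of Lemma 4

Take the main wall, and add the system of Lemma 3 acting on $z$. Multiply the masses of the latter by $\eta\in(0,1]$, chosen so that their total mass and initial loss are at most $\delta/2$. Put
$$m=\frac{K+3}{f(0)},\qquad \kappa=\min\Big\{1,\frac{\eta}{100mK}\Big\},$$
and choose $N$ with $\kappa(N-2)\ge2M$. For $n=0,\dots,N$, add a wall of mass $m/L$ with score $L\ell_n$, where
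$$\ell_n=s-\kappa\big(n+(-1)^nz_1\big).$$
These are the teeth. Each has loss at most $K$ per unit mass. We can therefore choose $L\ge1/\kappa$ so large that their total mass and initial loss are at most $\delta/2$. The flow is
$$\dot s=-f(M-s)+m\sum_nf(L\ell_n),\qquad \dot z=\eta G(z)-\kappa m\sum_n(-1)^nf(L\ell_n)\,(1,0).$$

*The rotation continues forever.* For $n$ of a given parity, the numbers $L\ell_n$ are at least $2$ apart. Hence
$$\sum_nf(L\ell_n)\le\frac{4K}{1-e^{-2}}\le5K.$$
By the choice of $\kappa$, we get $\|\dot z-\eta V(z)\|\le\eta/10$ while $\|z\|\le2$. The radial component of $V$ is $0.171$ at radius $0.9$ and $-0.231$ at radius $1.1$. So $z$ stays between these radii. There $\|\dot z\|\le2\eta$, and the angular velocity is at least $8\eta/9$. Each of the inequalities $z_1\ge1/2$ and $z_1\le-1/2$ thus holds at arbitrarily late times.

*A tooth never slips back.* When $\ell_n=0$, positivity of $f$ gives
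$$\dot\ell_n\ge-K+mf(0)-2\kappa\eta\ge1 .$$
So once $\ell_n\ge0$, this remains true.

*Every tooth is passed.* Initially $\ell_0=0$. Moreover,
$$\ell_{n+1}=\ell_n+\kappa\big(2(-1)^nz_1-1\big).$$
Once $\ell_n\ge0$, we get $\ell_{n+1}\ge0$ by the next time that $(-1)^nz_1\ge1/2$. By induction, $\ell_N\ge0$ for all large $t$. Then $s\ge\kappa(N-2)\ge2M$. ∎

### A.5 Proof of Lemma 5

Translate so that the trajectory $\theta(t)$ starts at $0$. Call the field of the system $F$.

*Step 1: embedding.* We first allow fixed offsets. The logits are $b+Z\xi$, where $Z=(Z_1,\dots,Z_d)$ has $C\times C$ blocks and starts at $0$. The flow stays in the space $\mathcal Z$ of matrices with zero column sums. Put
$$\Pi=I-\mathbf 1\mathbf 1^\top/C,\qquad \iota(\theta)=(\theta_1\Pi,\dots,\theta_d\Pi)/\sqrt{C-1}.$$
The map $\iota$ is a linear isometry into $\mathcal Z$ with the Frobenius norm. Represent a unit by its offset $b$, its posterior $p$, and the feature $\xi$ obtained by stacking the columns of $\sqrt{C-1}\,\Phi$. Then
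$$\iota(\theta)\xi=\Pi\Phi\theta,\qquad \iota^*(U\xi^\top)=\Phi^\top U. \tag{3}$$
So, on the image of $\iota$, the tangential component of the field is $F$.

*Step 2: the normal directions.* Consider the matrices $B=(e_i-e_j)\zeta^\top$, where $\zeta$ is supported on one block and has equal $i$th and $j$th entries in that block. They are orthogonal to the image of $\iota$. We claim that they span its orthogonal complement in $\mathcal Z$.

Suppose $Z\in\mathcal Z$ is orthogonal to all of them. In any block, row $i$ minus row $j$ equals $\beta_{ij}(e_i-e_j)^\top$ for some scalar $\beta_{ij}$. Summing around triangles shows that all $\beta_{ij}$ have a common value $\beta$. The block minus $\beta\Pi$ has equal rows and zero column sums, so it vanishes. This proves the claim. Fix a finite spanning family $(B_\alpha)$.

*Step 3: holding the flow near the image.* For each $B_\alpha=(e_i-e_j)\zeta^\top$, add an instance with feature $L\zeta$. Its offset $b_\alpha$ is $0$ in coordinates $i,j$ and $-\Gamma$ elsewhere, and its clean posterior is $\sigma(b_\alpha)$. Give these instances fixed positive masses $\mu_\alpha$ with sum $\varepsilon$.

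Fix $L$ and let $\Gamma\to\infty$. For $Z$ in a compact set, the ratios $r_y\le\max_kp_k/g_k$ stay bounded. So the classes other than $i,j$ drop out of (2). The field of the instance converges locally uniformly to
$$L\,\varphi_\alpha\big(L\langle B_\alpha,Z\rangle\big)B_\alpha,\qquad \varphi_\alpha(v)=c(g)\,g_ig_j\,(r_i-r_j).$$
Here $g$ is supported on $\{i,j\}$ with $g_i/g_j=e^v$, and $p=(e_i+e_j)/2$. Since $T_{ii}>T_{ji}$, the ratio $r_i$ is strictly decreasing in $v$. Likewise $r_j$ is strictly increasing. Both equal $1$ at $v=0$. Hence $v\varphi_\alpha(v)<0$ for $v\ne0$.

Consider the flow with these limiting fields, and write $Z=\iota(\vartheta)+Z^\perp$. The total field of the original units has norm at most some $K_1$ independent of $L$. When $\|Z^\perp\|=1/L$,
$$\frac12\frac{d}{dt}\|Z^\perp\|^2\le\frac{K_1}{L}+\sum_\alpha\mu_\alpha v_\alpha\varphi_\alpha(v_\alpha),\qquad v_\alpha=\langle B_\alpha,LZ^\perp\rangle .$$
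By Step 2, the sum is a continuous negative function of $LZ^\perp$ on the unit sphere. It is therefore at most $-K_2$, with $K_2>0$ independent of $L$. For $L>K_1/K_2$, it follows that $\|Z^\perp\|\le1/L$ at all times.

The added fields have no tangential component. So (3) gives $\dot\vartheta=F(\vartheta)+O(1/L)$. By Grönwall's inequality, $Z(t)\to\iota(\theta(t))$ uniformly on $[0,H]$ as $L\to\infty$.

Fix $L$ large, and then a large finite $\Gamma$. Next replace the posterior of each original unit by a sufficiently close $\sigma(b^*)$, and put $b^*=b_\alpha$ for the added instances. By continuous dependence of solutions, the predictions have the required accuracy on $[0,H]$.

*Step 4: removing the offsets.* Encode each instance as $x=(b/\Lambda,\ b^*/\Lambda,\ \xi)$, and set
$$W^*=(0,\ \Lambda I,\ 0),\qquad W_0=(\Lambda I,\ 0,\ 0).$$
Then $W^*x=b^*$ and $W_0x=b$. The first two blocks of $W$ move at speed $O(1/\Lambda)$, so on $[0,H]$ they change the logits by $O(H/\Lambda^2)$. For large $\Lambda$, Grönwall's inequality shows that the remaining blocks follow the flow of Step 3 as closely as required. ∎

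## Appendix B: Proofs of Theorem 2 and Corollary 1

Relabel the classes so that $T_{12},T_{23}>0$ and $T_{13}=0$. Let $\mathcal N$ be the set of $C^1(\mathcal B)$ limits of fields of finite weighted families of instances whose total masses tend to zero. It is a closed convex cone.

**Lemma 6.** *$\mathcal N$ contains every $C^1$ field $V$ with $V(0)=0$ and $DV(0)=0$.*

**Lemma 7.** *Every $d\times d$ matrix is the Jacobian at $0$ of the field of a finite family of instances with arbitrarily small total mass.*

Let $F_0$ be the field of $P_0$. By Lemma 7, a family of mass at most $\delta/2$ has a field $F_1$ such that $V-(1-\delta)F_0-F_1$ has zero Jacobian at $0$. This remainder also vanishes at $0$. By Lemma 6, a second family of mass at most $\delta/2$ approximates it within $\delta$. Put any unused mass on an instance with $\Phi=0$. This proves Theorem 2. ∎

For Corollary 1, take $\mathcal B=[-1,1]$ and $V(\theta)=\theta$. Let $P_0$ be a single instance with logits $M(1,2\theta,-2\theta,0,\dots,0)$. Its clean label is $1$ with probability at least $1-Ce^{-M}$, and the model predicts another class whenever $|\theta|>1/2$. For $\delta<1/2$, Theorem 2 gives
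$$F'>0\ \text{ on }[-1,1],\qquad F(-1)<0<F(1). \tag{4}$$
Every trajectory that does not start at the unique zero in $[-1,1]$ therefore eventually stays in $\{|\theta|\ge1\}$. Taking $M$ large and renaming $\delta$ gives the first assertion.

The derivative $F'$ is bounded on $\mathbb R$. So for a small step $\eta$, the map $\theta\mapsto\theta+\eta F(\theta)$ is increasing, and the same argument applies to its iterates. Condition (4) is open in $C^1[-1,1]$. The empirical field converges to $F$ in this norm almost surely, because the support is finite. The field also depends continuously on both matrices. This gives the remaining assertions. ∎

### B.1 Proof of Lemma 6

The key fact is that the weight of label $3$ depends on $g_2/g_3$ even when both probabilities are tiny. This lets one feature switch on a force in the direction of another. After that, we use standard ridge-function approximation [17].

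*A gate.* Fix a unit vector $u$, a vector $v$ and $t>0$. Let $\mathcal B'$ be $\mathcal B$ with its radius increased by one. Choose $\beta$ with $v\cdot\theta-\beta\le-1$ on $\mathcal B'$. Define logits
$$h_1=0,\qquad h_2=L^2(t-u\cdot\theta),\qquad h_3=L(v\cdot\theta-\beta),\qquad h_j=-L^3\ \ (j>3).$$
With mass $1/L$, and for the moment with posterior $e_2$, the field is $G_L=U_3v-LU_2u$. Here
$$U_2=T_{22}w_2(1-g_2)-g_2\sum_{j\ne2}T_{2j}w_j .$$
The bounds $w_2\le c(g)e^{h_2}/T_{12}$ and $g_2\le e^{h_2}$ give $U_2=O(e^{h_2})$. The bound $g_2T_{2j}w_j\le c(g)g_j$ gives $U_2=O(1-g_2)=O(e^{-h_2})$. Thus $U_2=O(e^{-|h_2|})$, and $\int_{\mathcal B'}L|U_2|\,d\theta=O(1/L)$.

Next, $g_3\le e^{-L}$, so $U_3=T_{23}w_3+O(e^{-L})$. Since $T_{13}=0$,
$$w_3=\frac{c(g)}{T_{33}+T_{23}e^{h_2-h_3}+\sum_{j>3}T_{j3}e^{h_j-h_3}} .$$
This tends to $c(e_1)/T_{33}$ if $u\cdot\theta>t$, and to $0$ if $u\cdot\theta<t$. By dominated convergence,
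$$G_L\to\frac{c(e_1)T_{23}}{T_{33}}\;v\,\mathbb 1\{u\cdot\theta>t\}\qquad\text{in }L^1(\mathcal B').$$

*Smoothing.* Let $\chi$ be a smooth probability density supported in the ball of radius $\min\{1,t/2\}$ about $0$. After convolution with $\chi$, the convergence holds in $C^1(\mathcal B)$. The field $G_L*\chi$ is a mixture of the translates $G_L(\cdot-z)$, with total mass $1/L$.

An instance with logits $h(\theta-z)$ has clean posterior $\sigma(h(-z))$, rather than $e_2$. But $h_2(-z)\ge L^2t/2$ and the other logits are non-positive, so the two posteriors differ by $O(e^{-L^2t/2})$. The features are $O(L^2)$. Using the correct posterior therefore changes the field by $O(L^3e^{-L^2t/2})$ in $C^1$. Replacing the mixture by Riemann sums, we obtain
$$v\,\big(\mathbb 1\{u\cdot\theta>t\}*\chi\big)\in\mathcal N .$$

*Polynomials.* For an integer $k\ge2$ and $\epsilon>0$,
$$(s-\epsilon)_+^k=\int_\epsilon^\infty k(t-\epsilon)^{k-1}\,\mathbb 1\{s>t\}\,dt .$$
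Integrate the smoothed gates against this weight, using one $\chi$ for all $t\ge\epsilon$. Only a bounded range of $t$ contributes. Shrink the support of $\chi$, and then let $\epsilon\to0$. Both limits hold in $C^1$ because $k\ge2$. Hence $v(u\cdot\theta)_+^k\in\mathcal N$.

The signs of $u$ and $v$ are arbitrary, so $v(u\cdot\theta)^k\in\mathcal N$. Sums of these give all polynomial fields without constant or linear terms. Such fields are $C^1$-dense among those with $V(0)=0$ and $DV(0)=0$. ∎

### B.2 Proof of Lemma 7

Let $p=\sigma(b)$, $q=Ap$ and $S=\operatorname{diag}(p)-pp^\top$. Differentiating (2) at $g=p$ gives
$$D_hU=-c(p)\,S\operatorname{diag}(q)^{-1}AS .$$
So the Jacobian of an instance at $0$ has entries $-c(p)Q_p(v_k,v_l)$, where $v_k$ is the $k$th column of $S\Phi$ and
$$Q_p(v,v')=\sum_j\frac{v_j(Av')_j}{q_j}.$$
Since $S$ has range $\mathbf 1^\perp$, the $v_k$ can be any vectors whose coordinates sum to zero.

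Let $p\to e_1$ from the interior. Then $q_3\to0$, while $q_1$ and $q_2$ have positive limits. In the basis $e_2-e_1,\ e_3-e_1$ of a plane in $\mathbf 1^\perp$,
$$q_3\,Q_p\to\begin{pmatrix}0&0\\T_{23}&T_{33}\end{pmatrix}.$$
This matrix is not symmetric, and its symmetric part has negative determinant. So we can fix an interior $p$ for which $Q_p$ is not symmetric and $Q_p(v,v)$ takes both signs.

Consider the convex cone generated by the Jacobians. Taking $S\Phi=vu^\top$ shows that it contains $\pm uu^\top$ for every $u\in\mathbb R^d$, and hence every symmetric matrix. Now fix $v,v'$ with $Q_p(v,v')\ne Q_p(v',v)$, and take $S\Phi=vu^\top+v'u'^\top$. The antisymmetric part of the Jacobian is a fixed nonzero multiple of $uu'^\top-u'u^\top$, with $u,u'$ arbitrary. The cone therefore contains every matrix.

Finally, multiplying $\Phi$ by $L$ and the mass by $L^{-2}$ preserves the Jacobian at $0$. The total mass can thus be made arbitrarily small. ∎

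## Appendix C: Proof of Proposition 1

The minimizer is $g^{t+1}_i\propto g^t_i(Ap)_i/(Ag^t)_i$. This formula is invariant under scaling $g^t$, so we omit the normalization. Put
$$v^t=g^t-p,\qquad \omega_i^t=\frac{A_{ii}g_i^t}{(Ag^t)_i}\in(0,1].$$
Let $N$ have zero diagonal and entries $N_{ij}=A_{ij}/A_{ii}$ otherwise. Then
$$v_i^{t+1}=(1-\omega^t_i)\,v_i^t-\omega^t_i\,(Nv^t)_i. \tag{5}$$
The matrix $N$ is similar to a nonnegative matrix with column sums $(1-T_{jj})/T_{jj}<1$. Hence $u=(I-N)^{-1}\mathbf 1$ is positive, and $Nu\le\rho u$ for some $\rho<1$. By (5), the norm $\max_i|v^t_i|/u_i$ is non-increasing. In particular, $g^t$ is bounded.

Suppose the norm has a limit $m>0$. Choose $m'>m$ with $\rho m'<m$. For large $t$ we have $|(Nv^t)_i|\le\rho m'u_i$. Fix $i$.

If $\sum_t\omega_i^t=\infty$, then (5) gives $\limsup_t|v_i^t|\le\rho m'u_i$.

Otherwise $\omega^t_i\to0$, so $g_i^t\to0$ and $v^t_i\to-p_i$. If $p_i>\rho m'u_i$, then (5) makes the positive sequence $g^t_i$ eventually increasing, which is impossible. So the same bound holds.

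Taking the maximum over $i$ gives $m\le\rho m'<m$, a contradiction. Thus $g^t\to p$. ∎
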